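# When r-Squares Give Away Their Signs: Identification Limits for Pairwise Genome Statistics under a Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genome studies publish pairwise allele frequencies and r-squares. We ask when such tables reveal who took part. Our setting is $N$ haplotypes drawn from a known Markov chain on $L$ SNPs, with transition probabilities bounded away from 0 and 1, as $L\to\infty$ with $L\le N\le L^3$. For exact pairwise frequencies, we determine the asymptotic power of the best identification attack and give a quadratic test that attains it. The critical sample size has order $L^2$. For r-squares published at a fixed precision, we show that the risk depends on the strength of linkage disequilibrium (LD). If all adjacent SNPs are weakly correlated, no method recovers the signs of $r$ better than chance once $N\gg L\log L$, and no identification attack works once $N\ge L^{5/3+\varepsilon}$. If all adjacent SNPs are strongly and comparably correlated, and the fixed precision is fine enough, a polynomial-time attack recovers nearly all signs and identifies participants whenever $N=o(L^2)$. In that regime, a proposed release rule for r-squares understates the required sample size by a factor of order $L/\log L$.

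## 1 Introduction

Homer et al. [1] showed that allele frequencies can reveal whether a person belongs to a study. For independent SNPs the risk is well understood. Sankararaman et al. [2] computed the power of the likelihood ratio test, which becomes small when the sample size $N$ is much larger than the number $L$ of SNPs. Studies also report statistics of SNP *pairs*. There are about $L^2/2$ of these, and they depend on one another.

**Pairwise data releases.** Wang et al. [3] attacked pairwise statistics using the signed correlations $r$. Publications usually give only $r^2$, so they recovered the signs from the integrality of the underlying counts, which requires high precision. Zhou et al. [4] then asked when these data can be released, and left two issues unresolved.

First, they had no optimal test for pairwise frequencies, and conjectured that one is very hard to design. Second, they proved that sign recovery is NP-hard in the worst case. From a comparison of solution-space sizes, they proposed to treat r-squares as safe once $N$ exceeds a constant times $L\log L$. Their Markov model of haplotypes enters this rule through the size of the solution space.

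**Our work.** We study both issues in that Markov model. The main finding is that LD changes the *exponent* of the safe sample size for r-squares.

The reason is geometric. For distant SNPs, the sample correlations are pure sampling noise. Neighboring entries of the table are nevertheless correlated, so the table is a two-dimensional random field, and r-squares give its absolute value. Under weak LD, the signs can be flipped in small clusters without detection. Under strong LD, they can be propagated from the diagonal, where they are known, across the whole table.

**Contributions.** Under the assumptions of Section 2, we prove the following.

- *The optimal attack on pairwise frequencies.* A participant's haplotype and the table share $(1+o(1))L^2/(4N)$ nats of information when $N\gg L\log L$. When $N$ has order $L^2$, we obtain the exact limiting trade-off between power and false positives, over all tests (Theorem 1).
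- *A guarantee for r-squares under weak LD.* At any fixed precision, signs cannot be recovered for $N\gg L\log L$. Identification is impossible for $N\ge L^{5/3+\varepsilon}$ (Theorem 2). Both statements hold against unlimited computation.
- *An attack on r-squares under uniformly strong LD.* At a sufficiently fine fixed precision, it recovers nearly all signs in polynomial time. Its identification power comes arbitrarily close to the optimum for the full frequency table (Theorem 3).

We do not classify intermediate LD, and we do not claim that the exponent $5/3$ is sharp.

## 2 Backgrounds and Assumptions

### 2.1 Aggregate Human-Genome Data

A haplotype $x\in\{0,1\}^L$ follows a Markov chain, not necessarily homogeneous. Its initial and transition probabilities lie in $[\delta,1-\delta]$ for a fixed $\delta\in(0,1/2)$. Put

$$p_j=\mathbb Ex_j,\qquad g_j=\frac{x_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad \rho_{jk}=\mathbb E\,g_jg_k .$$

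The adjacent correlations are $\rho_j=\rho_{j-1,j}$, with $\rho_1=0$. Let $\tau_j=\sqrt{1-\rho_j^2}$. Because SNPs are binary, $\mathbb E[g_j\mid x_1,\dots,x_{j-1}]=\rho_jg_{j-1}$. Hence $\rho_{jk}=\rho_{j+1}\cdots\rho_k$ for $j<k$, and the *innovations*

$$\xi_j=(g_j-\rho_jg_{j-1})/\tau_j$$

are martingale differences of variance one.

The study consists of independent haplotypes $x^1,\dots,x^N$. We consider two releases.

- **Pairwise frequencies.** The vector $G$ contains the counts $\sum_ix^i_j$ and $\sum_ix^i_jx^i_k$ for $j<k$. It has $d=L(L+1)/2$ coordinates.
- **r-squares at precision $\eta$.** Let $r_{jk}$ be the sample correlation, set to zero if a column is constant. The release $R$ contains the single allele counts and the numbers
$$R_{jk}=\eta\left\lfloor \sqrt N\,|r_{jk}|/\eta\right\rfloor .$$

Here $\eta>0$ is fixed. Since $\sqrt N r_{jk}$ has order one for distant SNPs, $R_{jk}$ carries a bounded number of significant digits for such pairs. It is typically compatible with order $\sqrt N$ values of the count, so integrality does not determine its sign.

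### 2.2 Threats

In an *identification attack*, the adversary sees the release and a victim's haplotype $x$. She tests $H_0$, under which $x$ is an independent draw from the population, against $H_1$, under which $x=x^1$. Write $P_0,P_1$ for the two joint laws. The divergence $\mathrm{KL}(P_1\|P_0)$ equals the mutual information between $x^1$ and the release. In *sign recovery*, she sees $R$ and estimates the signs of the $r_{jk}$.

### 2.3 Adversary Model

The adversary knows the Markov chain, which corresponds to the perfect reference population of [4]. She has no other information about the participants. Our impossibility results place no limit on her running time.

Throughout, $L\to\infty$ and $L\le N\le L^3$. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\ell=\lceil\log^2L\rceil$. The notation $\tilde O$ hides powers of $\log L$. A quantity is *negligible* if it is smaller than every fixed power of $1/L$. Constants may depend on $\delta$ and $\eta$ unless stated otherwise. Estimates are uniform over the permitted chains.

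## 3 Case 1: Identification Threat to Pairwise Allele Frequencies

### 3.1 The Problem

It is tempting to replace $G$ by a Gaussian vector. Even for Gaussian data, however, that approximation fails in total variation when $N\ll L^3$ [5], while identification is decided at $N\asymp L^2$. We use an approximation in entropy instead.

Let $G_n$ be the count vector of $n$ haplotypes, and let $\Lambda$ be the covariance matrix of $G_1$. Let $U$ be independent and uniform on $[-1/2,1/2]^d$. Put

$$\Delta_n=\frac{L^3\log L}{n}+L\log^2L .$$

**Lemma 1.** *There is a constant $K_0$ such that, for $K_0L\log L\le n\le2L^3$,*

$$H(G_n)=\tfrac12\log\det(2\pi e\,n\Lambda)+O(\Delta_n).$$

*The divergence of $G_n+U$ from the Gaussian law with the same mean and covariance is also $O(\Delta_n)$.*

The error is $o(1)$ per count as soon as $n\gg L\log L$. This is enough to bound every test.

### 3.2 The Optimal Test

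Let $F=\{(j,k):k-j\ge\ell\}$ be the set of distant pairs. Define

$$w_{jk}=\frac1{\sqrt N}\sum_{i=1}^N\xi_j(x^i)\xi_k(x^i),\qquad T=\frac1{\sqrt{|F|}}\sum_{(j,k)\in F}\xi_j(x)\xi_k(x)\,w_{jk}.$$

Each $w_{jk}$ is an affine function of $G$. The statistic $T$ can be viewed as a decorrelated version of the statistic $T_r$ of [3].

**Theorem 1.**

*(a) If $N/(L\log L)\to\infty$, then $I(x^1;G)=(1+o(1))L^2/(4N)$.*

*(b) Suppose $L/\sqrt{2N}\to\mu\in[0,\infty)$, and fix $\alpha\in(0,1)$. The largest power of a test based on $(x,G)$ with false positive rate $\alpha$ tends to*

$$\Phi\big(\mu+\Phi^{-1}(\alpha)\big).$$

*Rejecting $H_0$ when $T>\Phi^{-1}(1-\alpha)$ attains this limit.*

The proofs are in Appendix B. The optimal power does not depend on the LD. The upper bound also covers every statistic computed from the counts, including $R$.

## 4 Case 2: Identification Threat to Test Statistics

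### 4.1 The Problem

The test $T$ needs signed data. The question is how much of its power survives when only $R$ is published. For an array $y$, define the mixed difference

$$\nabla y_{jk}=y_{jk}-\rho_jy_{j-1,k}-\rho_ky_{j,k-1}+\rho_j\rho_ky_{j-1,k-1}.$$

Let $z_{jk}=N^{-1/2}\sum_ig_j(x^i)g_k(x^i)$, which is close to $\sqrt Nr_{jk}$ for distant pairs. Then

$$\nabla z_{jk}=\tau_j\tau_kw_{jk}.\tag{1}$$

If the $\rho_j$ are small, this relation says little about the signs. If the $\tau_j$ are small, it is nearly a linear constraint on every four neighboring entries.

### 4.2 When to Release

**Theorem 2.** *There is an absolute constant $\rho_*>0$ such that the following holds for every fixed $\eta>0$, provided $|\rho_j|\le\rho_*$ for all $j$.*

*(a) If $N/(L\log L)\to\infty$, every estimator based on $R$ recovers an expected fraction at most $1/2+o(1)$ of the signs.*

*(b) If $N\ge L^{5/3}$, then*

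$$I(x^1;R)=\tilde O\big(L^{5/2}N^{-3/2}+L^{1/2}N^{-1/2}\big).$$

*In particular, if $N\ge L^{5/3+\varepsilon}$ for a fixed $\varepsilon>0$, every test with false positive rate $\alpha$ has power at most $\alpha+o(1)$.*

The proof is in Appendix C. Part (a) supports the sign criterion of [4] under weak LD, up to an arbitrarily slowly growing factor in $N$. Part (b) shows that withholding the signs reduces the required sample size by a power of $L$.

### 4.3 When Not to Release

**Theorem 3.** *Fix $B\ge1$, $\mu\ge0$ and $\alpha,\varepsilon\in(0,1)$. There is $\tau_*>0$ such that the following holds for all fixed $0<\tau\le\tau_*$ and $0<\eta\le\tau^3$. Suppose $\tau/B\le\tau_j\le\tau$ for $2\le j\le L$. Then polynomial-time algorithms using $R$ achieve the following.*

*(a) For all but $o(L^2)$ pairs $(j,k)$, the sign of $r_{jk}$ is recovered with probability at least $1-\varepsilon-o(1)$.*

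*(b) If $L/\sqrt{2N}\to\mu$, there is a test with false positive rate at most $\alpha+\varepsilon+o(1)$ and power at least $\Phi(\mu+\Phi^{-1}(\alpha))-\varepsilon-o(1)$.*

*(c) If $N=o(L^2)$, there is a test whose two error probabilities tend to zero.*

Both regimes occur in the simplest model, where all allele frequencies are $1/2$ and each SNP differs from its predecessor with a fixed probability. Take $N=L^{1.9}$ and a small fixed $\eta$. The same release is harmless if that probability is near $1/2$, and identifies participants if it is a sufficiently small constant.

**The attack.** Guessing that neighboring entries have the expected relative sign fails wherever the field crosses zero. We use (1) to cross these curves, and planarity to correct the remaining errors. Fix a large integer $s$, and put $K=\log s$ and $D=\lfloor\frac14\log_2N\rfloor$.

1. *Unit squares.* The square $(j,k)$ has the four corners appearing in $\nabla y_{jk}$. A choice of signs $\varsigma$ at these corners is *admissible* if $|\nabla(\varsigma R)_{jk}|\le(K+4)\tau^2$. The square *certifies* one of its sides if an admissible choice exists and all admissible choices give the same product of signs on that side.

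2. *Cells.* A cell is an $s\times s$ block of squares. Label each side of a cell with the product of the certified values along a path in the cell joining its two endpoints. Use $+1$ if there is no certified path.

3. *Synchronization.* Consider a target $(j,k)$ with $j>s$ and $k-j\ge D+2s\ell$. Let $h$ be the largest integer with $k-j-2sh\ge D$. Tile $[j,j+sh]\times[k-sh,k]$ with cells, and let each edge of this coarse grid take its label from one adjacent cell. Find signs on the coarse vertices that violate the fewest labels. This planar problem is solvable in polynomial time [6]. Normalize the solution so that the *reference* corner $(j+sh,k-sh)$ has the sign of its population correlation. Output the sign at the target.

4. *Identification.* Apply $\nabla$ to the estimated signed table and divide by $\tau_j\tau_k$. Truncate the results at a large constant, and use them in place of $w_{jk}$ in $T$.

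The analysis is in Appendix D.

## 5 Related Work

The closest earlier work is [3, 4], discussed above. Zhou et al. also give a heuristic attack based on haplotype blocks. In their experiment it raises sign agreement from 58.7% to 67.2%.

Gaussian power curves like that of Theorem 1 are known for means of independent attributes [2, 7]. Murakonda et al. [8] derive an approximate curve for fitted Bayesian networks by matching two moments of a likelihood statistic. Oakley et al. [9] study attacks on marginals under attribute dependence, and Dwork et al. [10] give attacks that tolerate distorted marginals. Theorem 1 gives a converse over all tests for the full table of dependent pairwise counts.

Several techniques have precedents. Fourier inversion for Gram matrices of binary vectors appears in [11], and the monotonicity of entropy increments of random walks in [12]. Appendix C uses the Edwards–Sokal cluster representation [13]. Step 3 and its contour argument follow the approach of Globerson et al. [14]; see also Abbe et al. [15] on grid synchronization. Those papers assume independent edge errors. Here the errors arise from the level curves of one correlated field, and controlling them is the main part of the analysis. Related reconstruction problems include sign retrieval for band-limited functions [16] and recovery of the Gaussian free field from its fractional part [17].

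## 6 Conclusion

In the Markov model, the privacy gained by withholding signs depends on LD. Table 1 summarizes the results.

**Table 1.** Main results, under the assumptions of Section 2 and of the respective theorems.

| Release | Sign recovery | Identification |
|---|---|---|
| Pairwise frequencies | Signs are given | Optimal power $\Phi(L/\sqrt{2N}+\Phi^{-1}(\alpha))+o(1)$ for $N\asymp L^2$ |
| r-squares, weak LD | No better than chance for $N\gg L\log L$ | Impossible for $N\ge L^{5/3+\varepsilon}$ |
| r-squares, uniformly strong LD, fine fixed precision | Nearly all signs, in polynomial time | Succeeds for $N=o(L^2)$; nearly optimal for $N\asymp L^2$ |

The results are asymptotic and concern phased haplotypes and a random victim. We have not estimated $\rho_*$ or $\tau_*$, and real loci need not lie in either regime. It remains open whether a single critical LD strength separates the regimes, and whether the exponent $5/3$ can be lowered to $1$.

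## A Basic Estimates

Put $\lambda=\sqrt{1-2\delta}$. Then $|\rho_j|\le\lambda$, so the innovations are bounded. We use three facts.

**(F1)** The SNPs up to position $j$ and those from position $j+t$ onward are within total variation distance $\lambda^t$ of being independent. Indeed, two copies of the chain can be coupled to meet with probability at least $2\delta$ at each step.

**(F2)** The form $\sum_j\theta_j(x_j-p_j)$ has variance of order $|\theta|^2$ and is $O(|\theta|)$-subgaussian. This follows from Azuma's inequality, because the map $g_j=\sum_{i\le j}\rho_{ij}\tau_i\xi_i$ and its inverse have bounded operator norm.

**(F3)** The form $Q=\sum_Fa_{jk}\xi_j\xi_k$ is centered, and

$$\mathbb EQ^2=(1+o(1))\sum a_{jk}^2,\qquad \mathbb EQ^4=O\Big(\big(\sum a_{jk}^2\big)^2\Big).$$

To see this, view $Q$ as a martingale in $k$ with increments $\xi_k\sum_{j\le k-\ell}a_{jk}\xi_j$. The variance follows from $\mathbb E[\xi_k^2\mid x_1,\dots,x_{k-\ell}]=1+O(\lambda^\ell)$. The fourth moment follows from the Burkholder and Minkowski inequalities.

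**A Gaussian field.** Let the $W_{ab}$ be independent standard normal variables. For a sample of size $n$, set

$$Y_{jk}=\sum_{a\le j,\ b\le k}\rho_{aj}\rho_{bk}\tau_a\tau_bW_{ab},\qquad Z_{jk}=Y_{jk}+\sqrt n\,\rho_{jk}.$$

Then $\operatorname{Cov}(Y_{jk},Y_{j'k'})=\rho_{jj'}\rho_{kk'}$. For $2\le j<k$, we have $\nabla Z_{jk}=\tau_j\tau_kW_{jk}$.

**Lemma 2.** *Define $z$ from $n$ haplotypes, where $L/2\le n\le L^3$. On any set of $\tilde O(1)$ pairs with $k-j\ge D$, the arrays $z$ and $Z$ can be coupled so that they differ by $\tilde O(n^{-1/2}+\lambda^{D/6})$, except with negligible probability.*

*Proof.* The means agree. The covariances differ entrywise by $O(\lambda^{D/3})$, as follows from (F1). If $|j-j'|\ge D/3$ or $|k-k'|\ge D/3$, an extreme index is isolated and both covariances are that small. Otherwise, $\{j,j'\}$ is separated from $\{k,k'\}$ and the fourth moment factors up to that error.

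We use the following consequence of Zaitsev's theorem [18, Theorem 1.1] and Strassen's coupling theorem. Let $S$ be a sum of independent centered vectors in $\mathbb R^q$, each of norm at most $b$. For each $t>0$, it can be coupled with a centered Gaussian $S'$ of the same covariance so that

$$P(|S-S'|>t)\le Cq^3\exp\big(-t/(Cq^3b)\big),$$

where $C$ is absolute. Here $q=\tilde O(1)$ and $b=\tilde O(n^{-1/2})$. Finally, couple the two Gaussians through the square roots of their covariances, using $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$. ∎

By Hoeffding's inequality, except with negligible probability, all sample means and variances of the $g_j$ are within $\tilde O(N^{-1/2})$ of 0 and 1. Also $z_{jk}=\sqrt N\rho_{jk}+\tilde O(1)$. On this event,

$$\sqrt N\,r_{jk}=z_{jk}+\tilde O\big(N^{-1/2}+|\rho_{jk}|\big).\tag{2}$$

## B Proofs of Lemma 1 and Theorem 1

### Proof of Lemma 1

**One column at a time.** Fix $k$. For one haplotype, put

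$$u=(1,x_1-p_1,\dots,x_{k-1}-p_{k-1}),\qquad q=P(x_k=1\mid x_1,\dots,x_{k-1}),\qquad v=q(1-q).$$

By (F2), the matrix $\Omega_k=\Omega=\mathbb E[v\,uu^{\mathsf T}]$ has eigenvalues bounded above and below by positive constants. Let $X$ be the first $k-1$ columns of the sample, and let

$$S=\sum_{i=1}^n(x_k^i-q^i)u^i .$$

This vector is centered and has covariance $n\Omega$. Given $X$, it is an invertible affine function of the $k$ counts whose largest index is $k$. The chain rule therefore gives $H(G_n)\ge\sum_kH(S\mid X)$.

Put $\kappa=L\log L/n$ and $b=C_1\sqrt{\log L/n}$, for a large constant $C_1$. We will show that

$$H(S\mid X)\ge\tfrac12\log\det(2\pi e\,n\Omega)-O(\kappa L+Lb+nLb^3+1).\tag{3}$$

We choose $K_0$ last, so $\kappa$ may be assumed as small as needed.

**A weighted collision probability.** Let $\varphi\sim\mathcal N(0,(4n\Omega)^{-1})$, and define

$$\psi(y)=\mathbb E\big[e^{2\varphi\cdot y};\ \|\varphi\|_\infty\le b\big]=e^{y^{\mathsf T}(n\Omega)^{-1}y/2}\,P\big(\|\varphi+(2n\Omega)^{-1}y\|_\infty\le b\big).$$

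The coordinates of $\varphi$ and $(2n\Omega)^{-1}S$ are $O(n^{-1/2})$-subgaussian. For large $C_1$, each vector has sup norm at most $b/2$ with probability at least $1-L^{-10}$. By symmetry, $\psi\ge1/2$ everywhere. Moreover, $S^{\mathsf T}(n\Omega)^{-1}S$ has mean $k$ and is always $O(L^4)$. It follows that $\mathbb E\log\psi(S)\ge k/2-1$.

Jensen's inequality now gives

$$H(S\mid X)\ge k/2-1-\log A,\qquad A=\mathbb E\sum_yP(S=y\mid X)^2\psi(y).\tag{4}$$

Given $X$, any two possible values of $S$ differ by a nonzero integer in some coordinate. So Parseval's identity holds on $[-\pi,\pi]^k$. Averaging it over the independent rows yields

$$A=\mathbb E_\varphi\Big[\mathbf 1_{\|\varphi\|_\infty\le b}\int_{[-\pi,\pi]^k}\Psi(\varphi,\theta)^n\frac{d\theta}{(2\pi)^k}\Big].$$

Here, with $a=\varphi\cdot u$, $f=\theta\cdot u$ and $m(t)=qe^{(1-q)t}+(1-q)e^{-qt}$,

$$\Psi=\mathbb E|m(a+if)|^2=\mathbb E\,m(a)^2-2\,\mathbb E\big[v\,e^{(1-2q)a}(1-\cos f)\big].\tag{5}$$

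**Two estimates.** First,

$$\sum_{r,s,t}\big|\mathbb E[v(1-2q)u_ru_su_t]\big|=O(L).\tag{6}$$

The factor $v(1-2q)$ depends only on $x_{k-1}$. If the index of a centered factor is at distance at least $h$ from the other indices and from $k-1$, the term is $O(\lambda^h)$ by (F1). Only $O(Lh^3)$ triples have no such index. Summing over $h$ proves (6).

Second, write $\theta=(\theta_0,\theta')$. On the cube,

$$\mathbb E(1-\cos f)\ge c\min(|\theta|^2,1).\tag{7}$$

Given the SNPs of one parity, the others are independent, with probabilities bounded away from 0 and 1. Hence $|\mathbb Ee^{if}|\le e^{-c|\theta'|^2}$. This proves (7) unless $|\theta'|$ is at most a small constant times $|\theta_0|$. In that case, (F2) gives $\|\sin(f/2)\|_2\ge|\theta_0|/\pi-O(|\theta'|)$, which again proves (7).

**Bounding the integral.** On $\|\varphi\|_\infty\le b$ we have $|\varphi|^2=O(\kappa)$. Taylor's formula gives

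$$m(a)^2=1+va^2+\tfrac13v(1-2q)a^3+O(a^4e^{C|a|}).$$

By (F2) and (6),

$$\mathbb E\,m(a)^2\le1+(1+C\kappa)\varphi^{\mathsf T}\Omega\varphi+CLb^3.\tag{8}$$

In the last term of (5), use $e^{(1-2q)a}\ge1+(1-2q)a$. Let $K_1$ be a large constant.

Suppose first that $|\theta|^2>K_1\kappa$. Hölder's inequality gives $\mathbb E|a|(1-\cos f)\le C|\varphi|\min(|\theta|^2,1)$. Together with (7) and (8), this yields $\Psi\le1+C\kappa-cK_1\kappa$. Choose $K_1$ so that $\Psi^n\le e^{-2L\log L}$. Since $n\le2L^3$, this region contributes at most $\det(2\pi n\Omega)^{-1/2}$ to $A$.

Suppose next that $|\theta|^2\le K_1\kappa$. Then

$$2\,\mathbb E[v\,e^{(1-2q)a}(1-\cos f)]\ge\theta^{\mathsf T}\big((1-C\kappa)\Omega+E\big)\theta,\qquad E=\mathbb E[v(1-2q)a\,uu^{\mathsf T}].$$

The operator norm of $E$ is $O(\sqrt\kappa)$ by Hölder's inequality. Its nuclear norm is at most the sum of its absolute entries, which is $O(Lb)$ by (6). Use $\Psi^n\le e^{n(\Psi-1)}$ and extend the integral to $\mathbb R^k$. The factor depending on $\theta$ integrates to at most

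$$\det(4\pi n\Omega)^{-1/2}e^{O(\kappa L+Lb)}.$$

Since $4n\varphi^{\mathsf T}\Omega\varphi$ is chi-square with $k$ degrees of freedom, the factor from (8) has expectation at most $2^{k/2}e^{O(\kappa L+nLb^3)}$. Combining the two regions,

$$A\le2\det(2\pi n\Omega)^{-1/2}e^{O(\kappa L+Lb+nLb^3)}.$$

With (4), this proves (3).

**Summing over columns.** The errors in (3) sum to $O(\Delta_n)$, by the inequality of arithmetic and geometric means.

The coordinates of the vectors $(x_k-q)u$, for $k=1,\dots,L$, have block diagonal covariance with blocks $\Omega_k$. Since $q$ is affine in $x_{k-1}$, they arise from the monomials $x_k$ and $x_jx_k$ by an affine map with unit triangular linear part. Each row of that map has a bounded number of bounded entries. Consequently,

$$\det\Lambda=\prod_k\det\Omega_k,\qquad \operatorname{tr}\Lambda^{-1}=O(d).$$

We have thus proved $H(G_n)\ge\frac12\log\det(2\pi e\,n\Lambda)-O(\Delta_n)$.

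The differential entropy of $G_n+U$ equals $H(G_n)$. The Gaussian with the same covariance $n\Lambda+I/12$ has entropy at most $\frac12\log\det(2\pi e\,n\Lambda)+O(d/n)$. The divergence in the lemma is the difference of these two entropies, and it is nonnegative. Both assertions follow. ∎

### Proof of Theorem 1

**(a)** The quantity $I(x^1;G_n)=H(G_n)-H(G_{n-1})$ is nonincreasing in $n$, by data processing. Thus

$$\frac{H(G_{N+m})-H(G_N)}m\le I(x^1;G)\le\frac{H(G_N)-H(G_{N-m})}m .$$

Since $\Delta_N=o(d)$, the choice $m=\lceil N\sqrt{\Delta_N/d}\rceil$ is $o(N)$. By Lemma 1, both bounds equal $(1+o(1))d/(2N)$.

**(b)** Put $v(x)=|F|^{-1}\sum_F\xi_j(x)^2\xi_k(x)^2$. By (F1), $L^{-1}\sum_j\xi_j^2\to1$ in probability, and hence $v(x)\to1$.

Condition on $x$. By (F3), each row independent of $x$ contributes to $\sqrt NT$ a centered term with variance $(1+o(1))v(x)$ and bounded fourth moment. Under $H_1$, the first row contributes $v(x)\sqrt{|F|/N}$ to $T$, and this tends to $\mu$. Lyapunov's theorem shows that $T$ converges in law to $\mathcal N(0,1)$ under $H_0$ and to $\mathcal N(\mu,1)$ under $H_1$. This proves attainability.

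For the converse, (a) gives $\mathrm{KL}(P_1\|P_0)\to\mu^2/2$. This is exactly the divergence between the two limits of $T$. Given $\varepsilon>0$, partition the line into finitely many intervals so that the discretized normal laws have divergence at least $\mu^2/2-\varepsilon$. Let $\bar T$ be the interval containing $T$.

Define $P_1'$ by drawing $\bar T$ from $P_1$, and the remaining data from $P_0$ conditioned on $\bar T$. The chain rule gives $\mathrm{KL}(P_1\|P_1')\le\varepsilon+o(1)$. For testing $P_0$ against $P_1'$, the variable $\bar T$ is sufficient. The Neyman–Pearson lemma for the normal limits therefore bounds the power against $P_1'$ by $\Phi(\mu+\Phi^{-1}(\alpha))+o(1)$. By Pinsker's inequality, the power against $P_1$ exceeds this by at most $\sqrt\varepsilon+o(1)$. Let $\varepsilon\to0$. ∎

## C Proof of Theorem 2

**Reduction to a field.** Split the sample into its first $m\le N/2$ rows and the remaining $n=N-m$ rows. The array $(z_u)_{u\in F}$ of the remaining rows is an affine function of their counts $G_n$. Let $y^\circ$ be the same function of $G_n+U$, so that $y^\circ_u=z_u+O(n^{-1/2})$. Put

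$$a_{jk}=n^{-1/2}\sum_{i\le m}g_j(x^i)g_k(x^i),\qquad y=y^\circ+a.$$

By (2), except with negligible probability,

$$\sqrt N\,r_u=\sqrt{n/N}\;y_u+\tilde O(N^{-1/2})\qquad(u\in F).\tag{9}$$

Let $\gamma=\mathcal N(0,\Gamma)$ be the law of $(Y_u)_{u\in F}$, and put $J=I-\Gamma^{-1}$. Write $|u-v|$ for the $\ell_1$ distance. The norm $\|A\|_*=\max_u\sum_v2^{|u-v|}|A_{uv}|$ is submultiplicative, and

$$\|\Gamma-I\|_*\le\Big(\frac{1+2\rho_*}{1-2\rho_*}\Big)^2-1 .$$

By the Neumann series, we can choose $\rho_*$ so that $\|J\|_*$ is below any prescribed absolute constant. In particular, $I/2\preceq\Gamma\preceq2I$.

We claim that

$$\mathrm{KL}(y^\circ\|\gamma)=O(\Delta_n).\tag{10}$$

Let $\gamma'$ be the Gaussian with the mean and covariance of $y^\circ$. Then $\mathrm{KL}(y^\circ\|\gamma)=\mathrm{KL}(y^\circ\|\gamma')+\mathrm{KL}(\gamma'\|\gamma)$. The first term is $O(\Delta_n)$, by Lemma 1 and data processing.

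For the second term, the mean of $y^\circ$ is negligible. Up to negligible errors, its covariance exceeds $\Gamma$ by the positive semidefinite contribution of $U$. That matrix has entries $O(1/n)$, supported on pairs of sites that share a SNP. Its squared Frobenius norm is therefore $O(L^3/n^2)$. The formula for Gaussian divergence proves (10).

**Clusters.** Given $y$, join each pair of distinct sites $u,v$ independently with probability

$$1-\exp\big(-2\max(J_{uv}y_uy_v,0)\big).$$

Call the connected components *clusters*, and write $u\leftrightarrow v$ if two sites are in the same cluster. Let $V$ record the bonds and the array $y$ up to a change of sign on each cluster. In particular, $V$ determines every $|y_u|$.

Suppose $y$ has law $\gamma$. In the joint density of $y$ and the bonds, an unjoined pair contributes $e^{-|J_{uv}y_uy_v|}$. A joined pair contributes $2\sinh\max(J_{uv}y_uy_v,0)$. These factors are unchanged when a cluster is flipped. Hence, *under $\gamma$, the cluster signs are independent and uniform given $V$.*

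For the actual sample, we have

$$H(R\mid V)=\tilde O\big(L+L^2/\sqrt N\big).\tag{11}$$

Indeed, the allele counts and the entries outside $F$ have total entropy $\tilde O(L)$. For $u\in F$, predict $R_u$ by rounding $\sqrt{n/N}\,|y_u|$. By (9), an error requires this number to be within $\tilde O(N^{-1/2})$ of a multiple of $\eta$, apart from a negligible event. Given $a$, Lemma 2 couples $y_u$ with a normal variable of variance one, so the error probability is $\tilde O(N^{-1/2})$. Each $R_u$ has $O(\sqrt N)$ possible values. Fano's inequality gives (11).

**Lemma 3.** *Condition on a value of $a$ with $\|a\|_\infty\le L^{-1/10}$.*

*(i) For $t\le\ell$, the cluster of $u$ leaves the ball of radius $t$ about $u$ with probability at most $C2^{-t}$ plus a negligible term. The same holds under $\gamma$.*

*(ii) If $|u-v|\le\ell$, then*

$$\mathbb E[y_uy_v\mathbf 1_{u\leftrightarrow v}]=\Gamma_{uv}+\tilde O\big(\|a\|_\infty^2+N^{-1/2}\big).$$

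*If $|u-v|>\ell$, both the expectation and $\Gamma_{uv}$ are negligible.*

*Proof.* (i) The probability of any bond longer than $\ell$ is negligible, by the decay of $J$. On the ball of radius $2\ell$, Lemma 2 gives a coupling with $|y_v|\le|Y_v|+2$, except with negligible probability.

On the coupling event, a self-avoiding path $u_0,\dots,u_i$ in that ball is present with conditional probability at most

$$\prod_{r=1}^i2|J_{u_{r-1}u_r}|\ \prod_{r=0}^i(|Y_{u_r}|+2)^2 .$$

The last product has expectation at most $C^{i+1}$, with $C$ absolute. This is because the density of these $i+1$ Gaussian coordinates is at most $2^{i+1}$ times that of independent $\mathcal N(0,2)$ variables. Stop each path when it first leaves the ball of radius $t$. Summing over paths gives at most $2^{-t}\sum_{i\ge1}C(2C\|J\|_*)^i$, which is $O(2^{-t})$ when $\rho_*$ is small. The same argument applies under $\gamma$.

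(ii) The assertion for distant sites follows from (i) and the decay of $\Gamma$. For nearby sites, let $\mathcal B$ be the ball of radius $\ell$ about $u$, and put

$$f(y)=y_uy_v\,P(u\leftrightarrow v\text{ within }\mathcal B\mid y).$$

By (i), the expectation in question differs negligibly from $\mathbb Ef(y)$. The function $f$ is even, and is $\tilde O(1)$-Lipschitz on $\|y_{\mathcal B}\|_\infty\le\ell$. Lemma 2 therefore gives $\mathbb Ef(y)=\mathbb Ef(Y+a)+\tilde O(N^{-1/2})$.

Let $\zeta=a_{\mathcal B}^{\mathsf T}\Gamma_{\mathcal B}^{-1}Y_{\mathcal B}$. Its variance is $\sigma^2=\tilde O(\|a\|_\infty^2)$. Evenness and the Gaussian shift formula give

$$\mathbb Ef(Y+a)=\mathbb E\big[f(Y)e^{-\sigma^2/2}\cosh\zeta\big].$$

The factor $e^{-\sigma^2/2}\cosh\zeta$ has mean one and variance $\cosh(\sigma^2)-1$. By Cauchy–Schwarz, $\mathbb Ef(Y+a)=\mathbb Ef(Y)+O(\sigma^2)$. Finally, distinct clusters have independent uniform signs under $\gamma$. Thus $\mathbb E[Y_uY_v\mathbf 1_{u\leftrightarrow v}]=\Gamma_{uv}$, which differs negligibly from $\mathbb Ef(Y)$. ∎

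**Proof of (a).** Take $m=0$, and fix an estimator $\hat\varsigma(R)$ and an integer $t$. Let $F_t$ consist of the sites whose cluster lies within distance $t$ of them. This set is determined by $V$. Put

$$X=\sum_{u\in F_t}\hat\varsigma_u\operatorname{sgn}y_u .$$

For fixed $V$ and fixed $\hat\varsigma$, under $\gamma$ this is a sum of independent symmetric contributions from clusters of size $O(t^2)$. It is therefore $O(tL)$-subgaussian.

By the chain rule, the expected divergence of the actual law of $y$ given $(V,R)$ from $\gamma(\cdot\mid V)$ is at most

$$\mathrm{KL}(y^\circ\|\gamma)+H(R\mid V)=o(L^2).$$

The Donsker–Varadhan inequality gives $\mathbb EX=o(L^2)$. By Lemma 3(i), the expected number of pairs outside $F_t$ is $O(2^{-t}L^2)+o(L^2)$. By (9) and Lemma 2, the signs of $r_u$ and $y_u$ agree with probability $1-o(1)$. Letting $t\to\infty$ proves (a).

**Proof of (b).** Take $m=\lfloor\sqrt{LN}\rfloor$. The rows are independent and $R$ is symmetric in them, so

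$$m\,I(x^1;R)\le I(x^1,\dots,x^m;R)\le I(x^1,\dots,x^m;V)+H(R\mid V).\tag{12}$$

Let $P_a^V$ be the law of $V$ given $a$. Let $\gamma_a^V$ be its law when $y\sim\mathcal N(a,\Gamma)$. The information term on the right of (12) is at most $\mathbb E\,\mathrm{KL}(P_a^V\|\gamma_0^V)$.

Put $h=\Gamma^{-1}a$, so that $\|h\|_\infty\le2\|a\|_\infty$. Averaging the Gaussian likelihood ratio over the cluster signs gives

$$\frac{d\gamma_a^V}{d\gamma_0^V}=e^{-h^{\mathsf T}\Gamma h/2}\prod_{\text{clusters }\mathcal K}\cosh\Big(\sum_{u\in\mathcal K}h_uy_u\Big).$$

Using $\log\cosh t\le t^2/2$, data processing and (10), we obtain

$$\mathrm{KL}(P_a^V\|\gamma_0^V)\le O(\Delta_n)+\frac12\sum_{u,v}h_uh_v\Big(\mathbb E[y_uy_v\mathbf 1_{u\leftrightarrow v}\mid a]-\Gamma_{uv}\Big).$$

By Hoeffding's inequality, $\|a\|_\infty^2=\tilde O(m/N)$ except with negligible probability. On the exceptional event, the right side is still polynomially bounded. Otherwise, Lemma 3(ii) bounds the sum by $\tilde O(L^2(m/N)^2)=\tilde O(L^3/N)$.

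Together with (11), this bounds the right side of (12) by $\tilde O(L^3/N+L)$. Dividing by $m$ proves the information bound. Pinsker's inequality gives the statement about tests. ∎

## D Proof of Theorem 3

We first choose $s$ large, and then $\tau_*$ small. In particular, we require $\tau\le1/2$ and $(1-\tau^2)^s\ge1/2$. Thus $|\rho_{aj}|\ge1/2$ whenever $|j-a|\le2s$. In this appendix, constants depend only on $B$. The parameters $\delta$ and $\tau$ affect only the $o(1)$ and negligible terms.

By Lemma 2 and (2), any $\tilde O(1)$ entries with $k-j\ge D$ can be coupled with $Z$ so that, except with negligible probability,

$$\big|\sqrt Nr_{jk}-Z_{jk}\big|\le\tau^2/2,\qquad\big|R_{jk}-|Z_{jk}|\big|\le\tau^2.\tag{13}$$

**Ambiguous squares.** Write $\nabla Z_{jk}=A_1+A_2+A_3+A_4$, where

$$A_1=Z_{jk},\quad A_2=-\rho_jZ_{j-1,k},\quad A_3=-\rho_kZ_{j,k-1},\quad A_4=\rho_j\rho_kZ_{j-1,k-1}.$$

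Call a number *small* if its absolute value is at most $(K+4)\tau^2$. Call the square *$j$-ambiguous* if one of

$$A_1,\quad A_2,\quad A_3,\quad A_4,\quad A_1+A_3,\quad A_1+A_4\tag{14}$$

is small. Define *$k$-ambiguous* in the same way, with $A_1+A_2$ in place of $A_1+A_3$.

Assume (13) and $|W_{jk}|\le K$. Then the signs of $Z$ are admissible, so every certificate is correct. Suppose another admissible choice differs from them on a set $E$ of corners. Then

$$\Big|\sum_{E^c}A_i+\sum_EA_i\Big|\le K\tau^2,\qquad\Big|\sum_{E^c}A_i-\sum_EA_i\Big|\le(K+8)\tau^2,$$

so both partial sums are small. If the square is not $j$-ambiguous, the only possible nontrivial split is $\{1,2\}\mid\{3,4\}$. It therefore certifies both sides along which $j$ varies. The symmetric statement holds for $k$.

**Good cells.** A cell $[j_0,j_0+s]\times[k_0,k_0+s]$ is *good* if its squares satisfy three conditions. Distances here are in the sup norm.

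1. Every square has $|W_{jk}|\le K$.
2. No square within distance 20 of a corner of the cell is ambiguous of either type.
3. No $21\times21$ window contains five $j$-ambiguous squares whose $k$-coordinates differ pairwise by at least 2. The same holds with $j$ and $k$ exchanged.

The *neighborhood* of the cell is the box $(j_0-s,j_0+s]\times(k_0-s,k_0+s]$.

**Lemma 4.** *Conditionally on all $W_{ab}$ outside its neighborhood, a cell is bad with probability at most $\varepsilon_s$, where $\varepsilon_s\to0$ as $s\to\infty$. If the cell is good and (13) holds on it, its four labels equal the true products of signs of $r$.*

*Proof.* Each form in (14) has a last column $k^\circ\in\{k-1,k\}$, and involves only variables $W_{ab}$ with $b\le k^\circ$. For $j_0-s<a\le j_0$, its coefficient on $W_{ak^\circ}$ has absolute value at least $\tau^2/(4B^2)$. Given all other variables, the form is thus Gaussian with standard deviation at least $\tau^2\sqrt s/(4B^2)$. It is small with probability $O(K/\sqrt s)$.

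For five squares as in condition 3, the last columns are distinct. Exposing columns in increasing order bounds the probability that all five are $j$-ambiguous by $O((K/\sqrt s)^5)$. The other orientation is symmetric. A union bound gives

$$\varepsilon_s=O\big(s^2e^{-K^2/2}+K/\sqrt s+s^2(K/\sqrt s)^5\big)\to0 .$$

Now let the cell be good, and suppose that two of its corners are not joined by certified edges. There is then a minimal cut of uncertified edges separating them. By planar duality, this cut is a self-avoiding path of squares that enters and leaves through two different sides of the cell. Every square on the path is ambiguous.

If the path stays at distance less than 10 from its first square, it lies within distance 20 of a corner. This contradicts condition 2.

Otherwise, stop it when it first reaches distance 10. It has crossed ten consecutive grid lines in one direction, say that of $k$. Crossing between squares $(j,k)$ and $(j,k+1)$ means crossing an uncertified side along which $j$ varies. The square $(j,k)$ is therefore $j$-ambiguous. Taking every other line gives five squares forbidden by condition 3.

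So the corners are joined by certified edges, and all certificates are correct for $Z$. By condition 2, $Z$ is not small at the corners. By (13), it has the same sign as $r$ there. ∎

**Proof of (a).** Divide the cells into four classes according to the parities of their coarse coordinates. Within a class, the neighborhoods are disjoint. Goodness depends only on the $W_{ab}$ with $a\le j_0+s$ and $b\le k_0+s$. In lexicographic order, the goodness of earlier cells is therefore determined outside the neighborhood of each later cell in the class.

Each cell labels at most four coarse edges. By Lemma 4, any $n$ prescribed edges are all labeled by bad cells with probability at most $\varepsilon_s^{n/16}$. Hence

$$P(\text{at least half of $n$ prescribed edges are labeled by bad cells})\le2^n\varepsilon_s^{n/32}.\tag{15}$$

The reference pair has gap less than $D+2s$. Its population correlation has magnitude at least $2^{-D-2s}\ge2^{-2s}N^{-1/4}$. By Hoeffding's inequality and (2), its assigned sign is correct except with negligible probability.

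Suppose that the reference sign is correct and the target sign is wrong. The edges on which the estimated and true sign products differ form a cut. It contains a minimal cut separating the target from the reference. On these edges, the estimate violates exactly the correct labels. Flipping one side of the minimal cut cannot improve the estimate, so at least half of its labels are wrong.

This cut is a dual path, say with $n$ edges. There are two cases.

- If $n<\ell\le h$, the path cannot join opposite sides of the grid. It must cut off the target corner or the reference corner, so there are at most $2n3^n$ possibilities. All these paths involve $\tilde O(1)$ entries in total, and one coupling (13) covers them. By Lemma 4 and (15), this case has probability at most $\sum_{n\ge1}2n6^n\varepsilon_s^{n/32}+o(1)$.

- If $n\ge\ell$, split the path into consecutive pieces with lengths in $[\ell,2\ell)$. Some piece has at least half of its labels wrong. For each of the $O(L^2)$ starting positions, apply (13) to the surrounding $\tilde O(1)$ entries. The total probability is at most $O(L^2)\sum_{n\ge\ell}6^n\varepsilon_s^{n/32}$ plus a negligible term, which is $o(1)$.

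For large $s$, the first sum is below any prescribed $\varepsilon_1>0$. Only $O(s\ell L)=o(L^2)$ pairs were excluded as targets. This proves (a).

**Proof of (b).** Use (a) with error $\varepsilon_1$. Define $\hat w_{jk}$ by Step 4, truncating at $M=\varepsilon_1^{-1/4}$. Set $\hat w_{jk}=0$ if a required sign was not estimated.

When all four signs are correct and (2) holds, (1) shows that the value before truncation is within $5B^2\tau$ of $w_{jk}$. This event fails with probability at most $4\varepsilon_1+o(1)$. Also $\mathbb Ew_{jk}^4=3+o(1)$ on $F$. Bounding the truncation loss by $\mathbb Ew_{jk}^4/M^2$, and using Cauchy–Schwarz on the failure event, gives

$$\frac1{|F|}\sum_F\mathbb E(\hat w_{jk}-w_{jk})^2=O(\sqrt{\varepsilon_1}+\tau^2)+o(1).$$

Let $\hat T$ be the resulting statistic. Under $H_0$ the victim is independent of the sample, so (F3) gives the same bound for $\mathbb E_0(\hat T-T)^2$.

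Both statistics are functions of $(x,G)$. For every event $\mathcal E$ determined by these data, Theorem 1(a) and data processing give

$$P_1(\mathcal E)\le\frac{\mu^2/2+\log2+o(1)}{\log(1/P_0(\mathcal E))}.$$

Thus $\hat T-T$ is arbitrarily small in probability under both hypotheses, once $\varepsilon_1$ and $\tau_*$ are small enough. The normal limits of $T$ prove (b) for the test $\hat T>\Phi^{-1}(1-\alpha)$.

**Proof of (c).** Choose $\tau_*$ small enough that (b) also holds with $\mu=6$, $\alpha=0.01$ and $\varepsilon=0.05$. Select windows of $L'=\lceil6\sqrt{2N}\rceil$ consecutive SNPs, separated by gaps of length $\ell$. Since $N=o(L^2)$, the number of windows tends to infinity.

Each window satisfies the assumptions, including $L'\le N\le L'^3$. Its test therefore has both error probabilities below $0.1$ for large $L$. By (F1), under either hypothesis the data in the windows are within negligible total variation distance of being independent. A majority vote has both error probabilities tending to zero. ∎
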